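# The Privacy Paradox and the Exact Price of Data

Claude

*Autonomous unpublished manuscript*

## Abstract

People give away data that they say they value, and a leading explanation is that much of it has already leaked through the data of others. We determine how far leakage lowers the price of data when an analyst chooses both the payments and what to release. Records take finitely many values and are conditionally i.i.d. under an arbitrary prior. Each agent must be willing to join whichever set of others takes part. We give a closed formula for the least total budget that allows a population mean to be learned. It equals twice the within-population variance for smooth priors, and zero for priors of unbounded variation. For generic priors, a mechanism without payments learns the whole population distribution, although no agent's decision ever changes the joint law of her record and the output. Among smooth parametric models, such a mechanism exists exactly when the model has no exponential-family direction. Its optimal mean squared error is then of order $(n\log n)^{-1/2}$.

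## 1 Introduction

People say that their personal data matter to them, and then part with those data for almost nothing. One account of this *privacy paradox* rests on information leakage [2]. Records are correlated, so what is learned from those who share also exposes those who do not. An agent who refuses keeps only part of her privacy, and a platform needs to pay only for that part.

Liao, Su, Ziani, Wierman and Huang [1] brought this observation into the theory of data acquisition. In their model an agent bears a privacy cost $h$ if she joins and $g$ if she stays out, and the gap $h-g$ enters the optimal payments. The two cost functions and the estimator are fixed in advance. Yet both costs depend on what the platform discloses, which is itself a design choice.

In this paper, *we determine the least budget that buys an accurate estimate when leakage is derived from the law of the data and the analyst optimizes over all outputs and payments.*

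One way to obtain data cheaply is to promise privacy protection only if everybody joins [3]. That promise depends on every agent being pivotal. We require instead that each agent be willing to join whichever set of others takes part. With no participants nothing leaks, and without payments no arriving agent may add to her own leakage. It is natural to guess that nothing can then be learned for free. This guess is correct for conjugate priors and false for generic priors.

**Contributions.** First, we compute the price of learning a population mean for every prior (Theorem 1). It is $2(\sigma^2-J)_+$, where $\sigma^2$ is the within-population variance and $J$ is an explicit measure of the roughness of the prior. The lower bound covers all mechanisms and estimators. For smooth priors, any smaller budget leaves an error that no increase in population can remove.

Second, we construct *neutral* mechanisms that learn the population distribution (Theorem 2). In such a mechanism, the joint law of an agent's record and the output is the same whether or not she joins, for every set of other participants. Thus $h=g$ identically and no payment is needed, however much she values privacy.

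Third, we characterize the smooth parametric models that allow this, and find the optimal rate (Theorem 3). If leakage is measured by mutual information and such a model has $r$ parameters, the best error has order $(n\log n)^{-1/2}$ at every budget below $r$. It is $O(1/n)$ at every budget above $r$. The grouped binary population of [1] can be learned for free as soon as it has two groups.

**Related Literature.** The survey mechanisms of [4, 5, 6] trade accuracy against exogenous costs that may be correlated with the data. A parallel literature compensates agents for their differential privacy loss [7, 8, 9]. In both, refusal protects an agent completely. This is why our results do not conflict with the impossibility theorem of Ghosh and Roth [7] for unbounded costs.

Data externalities depress prices in [2, 10, 11]; see also [12]. We take our variance measure of leakage from [2]. Bergemann, Bonatti and Gan [10] show that compensation for anonymized data becomes small in large markets. Ichihashi [11] lets the firm choose what to collect in order to exploit externalities. Privacy that depends on turnout appears in [3, 13]. To our knowledge, earlier work gives neither the optimal price under our participation constraint nor a condition for that price to vanish. Theorem 2 is similar in spirit to the surplus extraction theorem of Crémer and McLean [14], but uses no transfers.

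Neutrality is a zero-parameter form of distributional differential privacy [15], in which the mechanism is its own simulator for every set of participants. Perfect sample privacy [16] instead makes the output independent of every record, which rules out learning means. Our construction borrows from [16] the idea of perturbing a channel while preserving prescribed moments. Posterior sampling was used for privacy in [17].

The constants $2\sigma^2$ and $r$ are the covariance penalties of model selection [18, 19]. The integrations by parts behind our lower bounds are those of the van Trees inequality [20] and of fingerprinting arguments [21]. Our notions of curvature and bounded variation follow [22] and [23].

## 2 System Model

An analyst commits to a mechanism, and each of $n$ agents decides whether to join. Participants give verifiable records to the mechanism, which publishes an output.

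### 2.1 Agent model

**Correlation.** Agent $i$ holds a record $x_i$ in a finite alphabet $\mathcal X$. Let $\Delta$ be the simplex of distributions on $\mathcal X$. A population distribution $P\in\Delta$ is drawn from a commonly known prior $\pi$, and the records are i.i.d. given $P$. By de Finetti's theorem, this covers every infinitely exchangeable correlation structure.

An *attribute* is a function $f:\mathcal X\to\mathbb R$. We write
$$\mu=\mu(P)=\sum_x f(x)P(x),\qquad \sigma^2=\mathbb E\operatorname{Var}_P f,\qquad V=\operatorname{Var}\mu .$$
For a sample, $\bar f$ is the mean of $f$ and $\hat p$ is the empirical distribution.

**Privacy cost.** For each participant set $S\subseteq[n]$, the mechanism specifies a randomized function $Y_S$ of $(x_i)_{i\in S}$ and payments $t_i(S)\ge0$ to the participants. Only $S$ and $Y_S$ are disclosed, as in the central model of differential privacy. This differs from [1], where the analyst sees the selected records and reporting has a separate cost.

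We use two measures of the leakage suffered by agent $i$, whether or not she is in $S$:
$$L_i(S)=\operatorname{Var}\mathbb E[f(x_i)\mid Y_S]\quad\text{(variance leakage)},$$
$$L_i(S)=I(x_i;Y_S)\quad\text{(information leakage, in nats)}.$$
Here $S$ is a fixed set, so it carries no information about the records.

**Agent's utility.** Agent $i$ has a private cost $c_i\in[0,1]$, which may be correlated with her record. Her utility is her payment minus $c_iL_i(S)$. For $i\in S$, the costs $h$ and $g$ of [1] correspond to $c_iL_i(S)$ and $c_iL_i(S\setminus i)$.

## 3 Mechanism Design

### 3.1 Problem Statement

**Definition 1 (Budget).** A mechanism *has budget $B$* if, for every $S$,
$$t_i(S)\ge L_i(S)-L_i(S\setminus i)\quad\text{for all } i\in S,\qquad\text{and}\qquad \sum_{i\in S}t_i(S)\le B .$$

Joining is then optimal for every cost, against every fixed set of others. No costs are reported, so there is no truthfulness constraint. Eliciting costs cannot help in the worst case: when all costs equal $1$, an eliciting mechanism reduces to one of ours.

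**Definition 2 (Price).** A sequence of mechanisms, one for each $n$, *learns* $\mu$ if its error $\mathbb E|\mu-\mathbb E[\mu\mid Y_{[n]}]|^2$ tends to zero. Learning $P$ is defined likewise. The *price* $B^*(\pi,f)$ is the infimum of those $B$ for which mechanisms with budget $B$ learn $\mu$ under variance leakage.

**Definition 3 (Neutrality).** A mechanism is *neutral* if $(x_i,Y_S)$ and $(x_i,Y_{S\setminus i})$ have the same law for all $S$ and all $i\in S$.

For $z:\mathcal X\to\mathbb R^d$, it is *$z$-neutral* if, for all such $S$ and $i$, the outputs $Y_S$ and $Y_{S\setminus i}$ have the same law and give the same regression function $y\mapsto\mathbb E[z(x_i)\mid Y=y]$.

The two notions agree when $z$ lists the indicators of all letters but one. A neutral mechanism has budget zero under both leakage measures, even for unbounded costs. An agent also remains indifferent after seeing her record, for any utility function of her record and the output.

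### 3.2 The Exact Price

Consider tilting a distribution $p$ to one proportional to $p(x)e^{tf(x)}$. The derivative of a smooth function $\phi$ on $\Delta$ along this tilt is
$$\partial_f\phi(p)=\sum_x p(x)\,(f(x)-\mu(p))\,\frac{\partial\phi}{\partial p(x)}.$$

**Definition 4 (Variation).** The prior has *bounded variation along $f$* if there is a finite signed measure $\nu$ with $\int\partial_f\phi\,d\pi=-\int\phi\,d\nu$ for all smooth $\phi$.

By the Riesz theorem, this holds exactly when $\int\partial_f\phi\,d\pi$ is bounded over smooth $\phi$ with $|\phi|\le1$. The measure $\nu$ lives on the support of $\pi$.

Write its Lebesgue decomposition as $\nu=s\pi+\nu_\perp^+-\nu_\perp^-$. Let $\mu_-$ and $\mu_+$ be the extreme values of $\mu$ on the support of $\pi$, and set
$$J=\int(\mu_+-\mu)\,d\nu_\perp^++\int(\mu-\mu_-)\,d\nu_\perp^- .$$
Set $J=\infty$ if the variation is unbounded.

**Theorem 1.** *For every prior and every attribute with $V>0$,*
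$$B^*(\pi,f)=2(\sigma^2-J)_+ .$$

For example, take binary records with $P(1)$ uniform on $[a,1-a]$, and $f(x)=x$. Then $J=2a(1-a)$, and the price is $\frac16\big(5(1-2a)^2-3\big)_+$. It falls from $1/3$ at $a=0$ to zero at $a\approx0.113$.

For smooth priors the lower bound is quantitative.

**Corollary 1.** *Suppose $V>0$ and $\nu=s\pi$ with $\mathbb Es^2<\infty$. For every $n$, every mechanism with budget $B$ has error at least $(\sigma^2-B/2)_+^2/\mathbb Es^2$. Under a Dirichlet prior, a mechanism with budget zero satisfies $\mathbb E[\mu\mid Y_{[n]}]=\mathbb E\mu$.*

The proofs are in Appendix A.

### 3.3 Neutral Mechanisms

**Theorem 2.** *Let $z:\mathcal X\to\mathbb R^d$, and suppose that $\pi$ has unbounded variation along $v\cdot z$ for every $v\ne0$. For every $\delta\in(0,1]$, there are $z$-neutral mechanisms with outputs in $\Delta$ such that*
$$\max_{|S|\ge\delta n}\mathbb E|Y_S-P|^2\to0 .$$
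*In particular, if $\pi$ has unbounded variation along every nonconstant attribute, then neutral mechanisms learn $P$.*

To see how this is possible, suppose that records are bits and $P(1)$ is either $0.3$ or $0.7$. A large sample with mean $0.72$ reveals the state. It also reveals that these particular participants hold unusually many ones.

By occasionally announcing the wrong state on just such samples, the mechanism harms predictions about participants more than predictions about outsiders. It can therefore expose outsiders slightly more than participants. The next agent to join keeps exactly the exposure she had as an outsider, while the remaining outsiders are exposed a little more. These increments accumulate until the state is revealed.

**Corollary 2.** *Neutral mechanisms learn $P$ for every prior supported on finitely many strictly positive distributions. They also do so for a residual set of priors in the weak topology.*

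The proofs are in Appendix B, where Proposition 1 gives the mechanism and a finite-sample guarantee.

## 4 Optimization of the Budget-Accuracy Trade-off

### 4.1 Regular Models

**Assumption 1 (Regularity).** We have $P=p_\theta$, where $\theta$ ranges over an open convex set $\Theta\subseteq\mathbb R^r$. The map $\theta\mapsto p_\theta$ is smooth and injective, has Jacobian of rank $r$, and takes strictly positive values. The parameter has a $C^2$ density $w$ with compact support in $\Theta$.

Let $\ell_\theta(x)=\nabla_\theta\log p_\theta(x)$ be the score.

**Definition 5 (Curvature).** The model is *flat along $f$* if $f$ lies in the span of $1$ and the coordinates of $\ell_\theta$ for every $\theta$ with $w(\theta)>0$. It is *curved* if it is flat along no nonconstant attribute.

An exponential family is flat along its sufficient statistics.

### 4.2 Optimal Rates

**Theorem 3.** *Under Assumption 1, the following hold.*

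1. *If the model is flat along a nonconstant $f$, then $B^*(\pi,f)=2\sigma^2>0$, and neutral mechanisms cannot learn $P$.*
2. *Suppose the model is curved, and fix $\delta\in(0,1]$. There are neutral mechanisms whose output, whenever $|S|\ge\delta n$, agrees with a posterior draw of $P$ given $\lfloor\delta n/4\rfloor$ records, except with probability $O((n\log n)^{-1/2})$. Hence $\mathbb E|Y_S-P|^2=O((n\log n)^{-1/2})$.*
3. *Under information leakage, mechanisms with a fixed budget $B<r$ have error $\Omega((n\log n)^{-1/2})$ for $P$. For every $B>r$, error $O(1/n)$ is attainable.*

Thus, in a curved model, money does not improve the rate until the budget reaches the number of parameters. The free mechanism is usually accurate to order $n^{-1/2}$. Its larger mean squared error comes from rare decoy outputs, and part 3 shows that this loss is unavoidable.

### 4.3 Conditions for a Positive Price

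As in [1], suppose an agent belongs to group $j\in[I]$ with known probability $q_j>0$ and holds a bit. Let that bit equal one with unknown probability $\theta_j$. We treat the group as part of her record.

**Corollary 3.** *Let $\theta$ have a $C^2$ density with compact support in $(0,1)^I$. If $I=1$, the price of the bit is $2\,\mathbb E[\theta(1-\theta)]$. If $I\ge2$, neutral mechanisms learn $\theta$ at the rate of Theorem 3.*

A positive price returns if the mechanism must also be valid for nearby priors.

**Corollary 4.** *Fix a nonconstant attribute $f$. If one sequence of mechanisms has budget $B$ and learns $\mu$ for every prior in a weak neighborhood of $\pi$, then $B\ge2\sigma^2(\pi)$. Conversely, for every $B>2\sigma_0^2$, one sequence does so for all priors with $\sigma^2\le\sigma_0^2$.*

The proofs are in Appendix C.

## 5 Concluding Remarks

Liao et al. [1] ask what regulation could counter leakage. Our results rule out one natural answer. A guarantee that consent never harms the person who gives it does not prevent learning about her, and need not give her data any market value. Requiring the guarantee for a neighborhood of priors restores a price, but only a total of $2\sigma^2$, shared among all participants.

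The results assume commitment, a common prior, no side information, and absences that do not depend on the records. Three cases remain open: infinite alphabets, the boundary budget $B=r$, and exact neutrality for priors whose variation is bounded but large enough to make the price zero.

## Appendix A: Proof of Theorem 1 and Corollary 1

Throughout the appendices, constants may depend on the prior, the attributes, $\delta$ and $B$, but not on sample sizes.

We use two identities. If $N$ is a bounded randomized statistic of $k$ records, then $\phi(p)=\mathbb E[N\mid P=p]$ is a polynomial. Differentiating the likelihood gives
$$k\,\mathbb E[(\bar f-\mu)N]=\int\partial_f\phi\,d\pi. \tag{1}$$
For a fixed smooth $\phi$, a Taylor expansion about $P$ and the bound $\mathbb E|\hat p-P|^3=O(k^{-3/2})$ give
$$k\,\mathbb E[(\bar f-\mu)\phi(\hat p)]\to\int\partial_f\phi\,d\pi. \tag{2}$$
Also $\partial_f\mu=\operatorname{Var}_pf$, so $\sigma^2=-\int\mu\,d\nu$ whenever $\nu$ exists.

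**Lower bound.** We may assume $J<\infty$. Fix $S$ with $|S|=k\geq 1$. Let $N=\mathbb E[\mu\mid Y_S]$, chosen to take values in $[\mu_-,\mu_+]$ everywhere, and let $e(S)=\mathbb E(N-\mu)^2$.

A non-participant has leakage $\operatorname{Var}N=V-e(S)$. A participant has leakage at least $2\operatorname{Cov}(f(x_i),N)-\operatorname{Var}N$. Since $\operatorname{Cov}(\mu,N)=\operatorname{Var}N$, summing over participants gives
$$\sum_{i\in S}L_i(S)\ge k\big(V-e(S)\big)+2k\,\mathbb E[(\bar f-\mu)N].$$
The polynomial $\phi$ in (1) takes values in $[\mu_-,\mu_+]$. Therefore
$$k\,\mathbb E[(\bar f-\mu)N]=\sigma^2-\int(\phi-\mu)\,d\nu\ \ge\ \sigma^2-J-\mathbb E\big[|s|\,|N-\mu|\big].$$
Let $e_k$ be the average of $e(S)$ over sets of size $k$, so that $e_0=V$. Averaging the budget constraint over these sets yields
$$B\ge k(e_{k-1}-e_k)+2(\sigma^2-J)-2\operatorname{avg}_S\mathbb E\big[|s|\,|N-\mu|\big]. \tag{3}$$

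Suppose $\Gamma=\sigma^2-J-B/2>0$. Choose $A>0$ with $(\mu_+-\mu_-)\,\mathbb E[|s|\mathbf 1\{|s|>A\}]\le\Gamma/2$. The average in (3) is then at most $A\sqrt{e_k}+\Gamma/2$, so
$$k(e_k-e_{k-1})\ge\Gamma-2A\sqrt{e_k}.$$
Hence $e_k\ge\min\{e_{k-1},\Gamma^2/4A^2\}$. By induction $e_n\ge\min\{V,\Gamma^2/4A^2\}$ for all $n$, and learning is impossible.

**Proof of Corollary 1.** Here $J=0$, and we may assume $\Gamma>0$. The average in (3) is at most $(e_k\mathbb Es^2)^{1/2}$, so $e_k\ge\min\{e_{k-1},\Gamma^2/\mathbb Es^2\}$. Since $\sigma^2=-\operatorname{Cov}(\mu,s)$, Cauchy–Schwarz gives $e_0=V\ge\sigma^4/\mathbb Es^2$. The bound follows by induction.

For a Dirichlet prior with total mass $\alpha_0$, the posterior mean $\hat\mu$ satisfies $k(\bar f-\hat\mu)=\alpha_0(\hat\mu-\mathbb E\mu)$. By (1) and the density of polynomials in $C^1$, we get $s=-\alpha_0(\mu-\mathbb E\mu)$. Thus $\sigma^4/\mathbb Es^2=V$. ∎

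**Upper bound.** If $J=\infty$, Theorem 2 with $z=f$ gives budget zero. Its proof does not use Theorem 1. For the remaining case we first show that small turnouts cause no difficulty.

**Lemma 1.** *Let $Z_k$ be a signal computed from $k$ participants. Suppose it gives leakage $L^{\rm in}_k$ to each participant and $L_k^{\rm out}$ to each non-participant, under either measure. Suppose $B>0$ and $\limsup_k k(L_k^{\rm in}-L_{k-1}^{\rm out})<B$. Then there is $k_1$ such that, for every $n$, some mechanism with budget $B$ outputs $Z_{|S|}$ whenever $|S|\ge k_1$.*

*Proof.* Choose $B'\in(0,B)$ and $k_0$ with $k(L_k^{\rm in}-L_{k-1}^{\rm out})\le B'$ for $k>k_0$. Let $\bar L>0$ bound all leakages. At turnout $k$, output $Z_k$ with probability
$$\alpha_k=\min\Big\{1,\ \frac{B-B'}{\bar L}\sum_{k_0<j\le k}\frac1j\Big\},$$
and otherwise output a blank symbol. This multiplies leakage by $\alpha_k$. Joining therefore raises an agent's leakage by
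$$\alpha_k(L_k^{\rm in}-L_{k-1}^{\rm out})+(\alpha_k-\alpha_{k-1})L_{k-1}^{\rm out}\le B/k .$$
Pay each participant $B/k$. The harmonic series diverges, so eventually $\alpha_k=1$. ∎

Now let $J<\infty$ and $B>2(\sigma^2-J)_+$, and fix a small $\varepsilon>0$. Take a finite smooth partition of unity $(\tau_y^0)$ on $\Delta$ with two properties. Each $\mathbb E\tau^0_y$ is positive, and $\mu$ varies by at most $\varepsilon$ on $\{\tau_y^0>0\}\cap\operatorname{supp}\pi$.

Put $N_y^0=\mathbb E[\mu\tau_y^0]/\mathbb E\tau_y^0$. There are labels $y_\pm$ with $|N^0_{y_\pm}-\mu_\pm|\le\varepsilon$.

Let $E_\pm$ be disjoint $\pi$-null sets carrying $\nu_\perp^\pm$. Choose smooth $\chi_\pm\ge0$ with $\chi_++\chi_-\le1$ that approximate $\mathbf 1_{E_\pm}$ in $L^1(\pi+|\nu|)$. Define
$$\tau_y=(1-\chi_+-\chi_-)\tau_y^0+\chi_+\mathbf 1\{y=y_+\}+\chi_-\mathbf 1\{y=y_-\},\qquad N_y=\frac{\mathbb E[\mu\tau_y]}{\mathbb E\tau_y}.$$
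As the approximation improves, $N_y\to N_y^0$, and $\mathbb E\sum_y\tau_y(N_y-\mu)^2$ has a limit of at most $\varepsilon^2$. Moreover, $\gamma=\sum_yN_y\int\partial_f\tau_y\,d\pi$ tends to
$$-\int\sum_yN_y^0\tau_y^0\,s\,d\pi-N^0_{y_+}\nu_\perp^+(\Delta)+N^0_{y_-}\nu_\perp^-(\Delta)\ \le\ \sigma^2-J+\varepsilon\|\nu\| .$$
So we can fix $\tau$ with $2\gamma<B$ and error at most $2\varepsilon^2$.

From $m$ records, draw $Z=y$ with probability $\tau_y(\hat p)$, and let $N=\mathbb E[\mu\mid Z]$. By (2), $\gamma_m=m\,\mathbb E[(\bar f-\mu)N]$ tends to $\gamma$. Fix $m$ so that $2\gamma_m<B$ and the error is at most $3\varepsilon^2$.

At turnout $k\ge m$, compute $Z$ from a uniformly random, undisclosed set of $m$ participants, and let $\bar f$ be their mean. A non-participant has leakage $\operatorname{Var}N$. For a participant,
$$\mathbb E[f(x_i)\mid Z]=N+\frac mk\,\mathbb E[\bar f-\mu\mid Z],$$
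so her leakage is $\operatorname{Var}N+2\gamma_m/k+O(k^{-2})$. Lemma 1 gives budget $B$ and error at most $3\varepsilon^2$ for all large $n$. Letting $\varepsilon$ tend to zero slowly with $n$ completes the proof. ∎

## Appendix B: Proof of Theorem 2 and Corollary 2

Center $z$ so that $\mathbb Ez(x_1)=0$, and let $R$ bound $|z|$. In this appendix and the next, $\mu$ denotes the vector $\sum_xz(x)P(x)$ whenever $z$ is in use. For a sample $X$ of $k$ records, define
$$\hat\mu=\mathbb E[\mu\mid X],\qquad D=\bar z-\hat\mu,\qquad \rho_k=\min_{|v|=1}\mathbb E|v\cdot D| .$$
The vector $D$ estimates how the participants differ from the population. For any bounded randomized statistic $U$ of $X$, we have $\mathbb E[UD]=\mathbb E[U(\bar z-\mu)]$.

**Lemma 2.** *Under the hypothesis of Theorem 2, $k\rho_k\to\infty$.*

*Proof.* Otherwise, along a subsequence, $k\rho_k\le A$ and the minimizers $v_k$ converge to a unit vector $v$. For smooth $\phi$ with $|\phi|\le1$, identity (2) gives
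$$\int\partial_{v\cdot z}\phi\,d\pi=\lim k\,\mathbb E[(v_k\cdot D)\,\phi(\hat p)]\le A .$$
So $\pi$ has bounded variation along $v\cdot z$, a contradiction. ∎

The next lemma gives a statistic that is correlated with each participant's record but not with any outsider's.

**Lemma 3.** *There are constants $C_0,C_1$ such that, whenever $k\rho_k\ge C_0$, some $\mathbb R^d$-valued function $u_k$ of $\hat p$ satisfies*
$$\mathbb Eu_k=0,\qquad \mathbb E[\mu u_k^\top]=0,\qquad \mathbb E[\bar z u_k^\top]=\mathrm{Id},\qquad |u_k|\le C_1/\rho_k .$$

*Proof.* Since $\rho_k\le2R$, a large $C_0$ forces $k$ to be large. Let $W$ be the linear span of the support of $\mu$, so that $\hat\mu\in W$. Consider $A=a+a'\cdot\hat\mu$ with $a\in\mathbb R$ and $a'\in W$.

The Bayes estimator is at least as accurate as the sample mean. Hence $\mathbb E(a'\cdot(\hat\mu-\mu))^2\le R^2|a'|^2/k$. The covariance of $\mu$ is positive definite on $W$, so for large $k$,
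$$|a'|+\|A\|_\infty\le C\|A\|_2 .$$
Because $\bar z-\mu$ has mean zero given $P$,
$$|\mathbb E[A\,v\cdot D]|=\big|\mathbb E[a'\cdot(\hat\mu-\mu)\;v\cdot(\bar z-\mu)]\big|\le R^2|a'||v|/k .$$
Let $\xi=A+v\cdot D$. From $\|A\|_2^2=\mathbb E[A\xi]-\mathbb E[A\,v\cdot D]$ we get $\|A\|_2\le C(\mathbb E|\xi|+|v|/k)$. Therefore
$$\rho_k|v|\le\mathbb E|\xi|+\mathbb E|A|\le C'(\mathbb E|\xi|+|v|/k).$$
If $k\rho_k\ge2C'$, then $|v|\le(2C'/\rho_k)\,\mathbb E|\xi|$.

Thus each coordinate map $\xi\mapsto v_l$ is a well-defined linear functional on a subspace of $L^1(\hat p)$, with norm at most $2C'/\rho_k$. By Hahn–Banach it is represented by a function of $\hat p$ with that supremum bound.

These $d$ functions form a vector $u_k$ with $\mathbb Eu_k=0$, $\mathbb E[\hat\mu u_k^\top]=0$ and $\mathbb E[Du_k^\top]=\mathrm{Id}$. The claims follow. ∎

For a signal $Z$ computed from $M$ records, define its *excess* by $b(y)=\mathbb E[\bar z-\mu\mid Z=y]$.

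**Proposition 1.** *Let $M\le k_0<n$, and suppose $\kappa=\min_{k_0<k\le n}k\rho_k\ge C_0$. There is a $z$-neutral mechanism with the following property. At turnout $k>k_0$, its output agrees with $Z$, computed from $M$ random participants, except with probability at most*
$$\frac{C_1M\,\mathbb E|b(Z)|}{\kappa}+\exp\Big(-c\,\kappa\log\frac{k+1}{k_0+1}\Big).$$

*Proof.* Let $Q$ be the law of $Z$, and put $a(y)=\mathbb E[\mu\mid Z=y]$. Both $a$ and $b$ have mean zero under $Q$, and $|a|\le R$.

Let $K(dy\mid X)$ be the kernel that computes $Z$ from a uniformly random ordered $M$-tuple of participants. Under $K$, the regression of $z(x_i)$ on the output is $a$ for a non-participant and $a+(M/k)b$ for a participant.

Set $\lambda(y)=C_1M|b(y)|/\kappa$ and $\eta=\int\lambda\,dQ$. We may assume $\eta\le1$, since otherwise the bound is trivial. Let $\varepsilon_k=1$ for $k\le k_0$. For $k>k_0$, define
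$$\varepsilon_k=\frac{\varepsilon_{k-1}}{1+\rho_k/(C_1R)},\qquad 
\zeta_k(y)=-(1-\eta)\Big[(1-\varepsilon_k)\frac Mk\,b(y)+(\varepsilon_{k-1}-\varepsilon_k)\,a(y)\Big].$$
At turnout $k$, draw the output from
$$(1-\eta)(1-\varepsilon_k)\,K(dy\mid X)+\big[(1-\eta)\varepsilon_k+\lambda(y)+u_k(X)\cdot\zeta_k(y)\big]Q(dy). \tag{4}$$
For $k\le k_0$, the terms involving $K$ and $u_k$ are omitted.

The measure (4) has total mass one because $\int\zeta_k\,dQ=0$. It is nonnegative because
$$|u_k\cdot\zeta_k|\le\frac{C_1M|b|}{k\rho_k}+(1-\eta)\frac{C_1R}{\rho_k}(\varepsilon_{k-1}-\varepsilon_k)\le\lambda+(1-\eta)\varepsilon_k .$$

Since $\mathbb Eu_k=0$, the output has law $(1-\eta+\lambda)Q$ at every turnout. We now compute the density of $\mathbb E[z(x_i)\mathbf 1\{Y\in dy\}]$ with respect to $Q$. Terms of (4) that do not depend on the data contribute nothing, because $z$ is centered.

For a non-participant at turnout $k$, Lemma 3 shows that this density is
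$$(1-\eta)(1-\varepsilon_k)\,a .$$
For a participant at turnout $k>k_0$, symmetry gives $\mathbb E[z(x_i)u_k^\top]=\mathrm{Id}$. Her density is therefore
$$(1-\eta)(1-\varepsilon_k)\Big(a+\frac Mk\,b\Big)+\zeta_k=(1-\eta)(1-\varepsilon_{k-1})\,a .$$
This equals the density for a non-participant at turnout $k-1$. For $k\le k_0$, all these densities vanish. The mechanism is thus $z$-neutral.

Finally, the second term of (4) has mass at most $\eta+\varepsilon_k$. Since $\rho_j\le 2R$, we have $\varepsilon_k\le\exp(-c\sum_{k_0<j\le k}\rho_j)$. Now use $\rho_j\ge\kappa/j$. ∎

**Proof of Theorem 2.** Take $k_0=\lfloor\delta n/2\rfloor$. By Lemma 2, $\kappa\to\infty$. Let $M=\lceil\sqrt\kappa\rceil$, which is at most $k_0$ for large $n$ because $\kappa\le2Rn$.

Let $Z$ be a posterior draw of $P$ given $M$ records. The pairs $(Z,\hat p)$ and $(P,\hat p)$ have the same law, so $\mathbb E|Z-P|^2\le4/M$. Also $\mathbb E|b(Z)|\le R/\sqrt M$. Both terms in Proposition 1 tend to zero, uniformly over $k\ge\delta n$. ∎

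**Proof of Corollary 2.** At an isolated, strictly positive atom, tilting by a nonconstant $f$ has nonzero velocity. Bump functions that are steep at this atom show that the variation is unbounded. This proves the first claim.

For the second, normalize attributes by $\sum_x f(x)=0$ and $|f|=1$. For each integer $A$, consider the priors for which some such $f$ has $\int\partial_f\phi\,d\pi\le A$ for all smooth $|\phi|\le1$. This set is weakly closed, by compactness in $f$. It misses the dense family in the first claim, so it is nowhere dense. Theorem 2 applies outside the union of these sets. ∎

## Appendix C: Proof of Theorem 3 and Corollaries 3 and 4

Let $\dot P_\theta$ be the Jacobian of $p_\theta$, and let $\Lambda_\theta$ be the matrix with rows $\ell_\theta(x)^\top$. The Fisher information is $I_\theta=\Lambda_\theta^\top\dot P_\theta$. The log-likelihood of $k$ records has gradient $k\Lambda_\theta^\top(\hat p-p_\theta)$.

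On the convex hull of $\operatorname{supp}w$, the map $\theta\mapsto p_\theta$ is bi-Lipschitz, and its entries are bounded away from zero. A nonnegative $C^2$ function with compact support satisfies $|\nabla w|^2\le Cw$. Hence $\mathbb E|\nabla\log w|^2<\infty$.

### C.1 Flat models

If the model is flat along $f$, then $f-\mu=a(\theta)\cdot\ell_\theta$ on $\{w>0\}$. The coefficient $a(\theta)=I_\theta^{-1}\mathbb E_\theta[f\ell_\theta]$ is smooth. Therefore
$$\int\partial_f\phi\,d\pi=\int a\cdot\nabla_\theta\phi(p_\theta)\,w\,d\theta=-\int\phi(p_\theta)\operatorname{div}(aw)\,d\theta .$$
Since $\nabla w=0$ wherever $w=0$, we have $\nu\ll\pi$ and $J=0$. Strict positivity of $p_\theta$ gives $\sigma^2>0$. The identity $\sigma^2=-\operatorname{Cov}(\mu,s)$ then gives $V>0$. Part 1 follows from Theorem 1.

### C.2 Curved models

Let $z$ list the centered indicators of all letters but one. Let $X$ and $X'$ be two samples of $m$ records each, with means $\bar z$ and $\bar z'$. Let $\theta'$ be a posterior draw given $X$, and put $Z_0=p_{\theta'}$.

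**Lemma 4.** *We have $\mathbb E|\theta-\theta'|^4=O(m^{-2})$. The excess $b_0$ of $Z_0$, as a signal of $X$, satisfies $\mathbb E|b_0(Z_0)|=O(1/m)$.*

*Proof.* Let $\hat p$ be the empirical distribution of $X$. The pairs $(\theta,\hat p)$ and $(\theta',\hat p)$ have the same law. The triangle inequality and the bi-Lipschitz property give the first claim.

For the same reason, $b_0(Z_0)=\mathbb E[\mu(p_{\theta'})-\mu(p_\theta)\mid\theta']$. The pair $(\theta,\theta')$ is exchangeable, so it suffices to bound the $L^1$ norm of $\mathbb E[p_{\theta'}-p_\theta\mid\theta]$.

Put $\Pi_\theta=\dot P_\theta I_\theta^{-1}\Lambda_\theta^\top$. Since $\Pi_\theta\dot P_\theta=\dot P_\theta$, a Taylor expansion gives
$$p_{\theta'}-p_\theta=\Pi_\theta(\hat p-p_\theta)-\Pi_{\theta'}(\hat p-p_{\theta'})+O\big(|\theta-\theta'|^2+|\theta-\theta'||\hat p-p_\theta|\big).$$
The first term has mean zero given $\theta$, and the remainder has expectation $O(1/m)$. For the middle term, integration by parts against the posterior gives
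$$\mathbb E[\Pi_{\theta'}(\hat p-p_{\theta'})\mid X]=-\frac1m\,\mathbb E\Big[\frac{\operatorname{div}(w\dot PI^{-1})}{w}(\theta')\,\Big|\,X\Big],$$
with the divergence taken row by row. This has $L^1$ norm $O(1/m)$. Since $\theta$ and $\theta'$ are independent given $X$, the bound persists after conditioning on $\theta$. ∎

Let $\omega_\theta(x)$ be the residual of $z(x)$ after projection onto $1$ and $\ell_\theta$ in $L^2(p_\theta)$. Put
$$\Sigma_\theta=\operatorname{Cov}_\theta(\omega_\theta)=\operatorname{Cov}_\theta(z,\omega_\theta)\preceq\mathrm{Id}.$$
By continuity, the model is curved exactly when $\bar\Sigma=\mathbb E\Sigma_\theta$ is positive definite.

For a unit vector $v$ and an independent standard normal $G$, define
$$T_v=\frac1{\sqrt m}\sum_{j=1}^m v\cdot\omega_{\theta'}(x_j')+(1-v^\top\Sigma_{\theta'}v)^{1/2}\,G .$$
Let $\mathcal F$ be generated by $(\theta,X,\theta')$, and let
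$$\xi=m^{-1/2}+|\theta-\theta'|+\sqrt m\,|\theta-\theta'|^2 .$$
By Lemma 4, $\mathbb E\xi^2=O(1/m)$.

**Lemma 5.** *If $\psi$ and its first four derivatives are bounded by a constant, then, uniformly in $v$,*
$$\mathbb E[\psi(T_v)\mid\mathcal F]=\mathbb E\psi(G)+O(\xi),$$
$$\sqrt m\,\mathbb E[\psi(T_v)(\bar z'-\mu)\mid\mathcal F]=\Sigma_\theta v\,\mathbb E\psi'(G)+O(\xi).$$

*Proof.* Given $\mathcal F$, the variables $v\cdot\omega_{\theta'}(x'_j)$ are bounded and i.i.d. Their mean is $O(|\theta-\theta'|^2)$, because $\omega_{\theta'}$ is orthogonal to $1$ and $\ell_{\theta'}$ under $p_{\theta'}$. Their variance is $v^\top\Sigma_{\theta'}v+O(|\theta-\theta'|)$.

Lindeberg replacement by Gaussians costs $O(m^{-1/2})$. It leaves a Gaussian with mean $O(\sqrt m|\theta-\theta'|^2)$ and variance $1+O(|\theta-\theta'|)$. This proves the first formula, which uses only three derivatives.

For the second, symmetry lets us replace $\bar z'$ by $z(x_1')$. Let $T^-$ be $T_v$ without its first summand, and expand $\psi$ about $T^-$. The zeroth-order term has conditional mean zero, and we obtain
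$$\operatorname{Cov}_\theta(z,v\cdot\omega_{\theta'})\;\mathbb E[\psi'(T^-)\mid\mathcal F]+O(m^{-1/2}).$$
The covariance is $\Sigma_\theta v+O(|\theta-\theta'|)$, and $|T_v-T^-|=O(m^{-1/2})$. Now apply the first formula to $\psi'$. ∎

**Step 1: $\rho_k\ge c/\sqrt k$ for large $k$.** Take $m=\lfloor k/2\rfloor$ and $\psi=\sin$. Lemma 5 and Cauchy–Schwarz give
$$\mathbb E[\sin(T_v)\,v\cdot(\bar z-\mu)]=O(1/m),$$
$$\mathbb E[\sin(T_v)\,v\cdot(\bar z'-\mu)]=\frac{v^\top\bar\Sigma v}{\sqrt{em}}+O(1/m).$$
If $k$ is odd, the unused record contributes zero. Hence $\mathbb E|v\cdot D|\ge\mathbb E[\sin(T_v)\,v\cdot D]\ge c/\sqrt k$, uniformly in $v$.

**Step 2: a signal with smaller excess.** Applying Proposition 1 to $Z_0$ would already give error $O(n^{-1/2})$. To gain the logarithm, we first cancel most of the excess, using only samples on which some $|T_v|$ is large.

Let $t=\frac12\sqrt{\log m}$. Let $\chi$ be smooth, odd and nondecreasing, equal to $0$ on $[-t,t]$ and to $1$ on $[t+1,\infty)$. Choose its first four derivatives to be bounded independently of $m$. For large $m$,
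$$\alpha:=\mathbb E|\chi(G)|\ge m^{-1/4},\qquad \alpha':=\mathbb E\chi'(G)=\mathbb E[G\chi(G)]\ge t\alpha .$$
Put
$$\eta=\frac{C_2}{t\sqrt m},\qquad H(y)=-\frac{d\,\alpha\sqrt m}{\eta\,\alpha'}\,\bar\Sigma^{-1}b_0(y).$$
Then $\int H\,d\pi=0$. By Lemma 4, $\int|H|\,d\pi\le1$ if the constant $C_2$ is large enough. So $\lambda=|H|+1-\int|H|\,d\pi$ is a probability density with respect to $\pi$.

Define $Z$ as follows. Choose $l\in[d]$ uniformly, and let $T$ be $T_v$ for the $l$-th coordinate vector $v$. With probability $(\eta/\alpha)|\chi(T)|$, which is at most one for large $m$, draw $Z$ from $(\lambda+\operatorname{sign}(T)H_l)\pi$. Otherwise set $Z=Z_0$. By Lemma 5, $\Pr(Z\ne Z_0)=O(\eta)$.

Conditionally on $\mathcal F$, $X'$, $G$ and $l$, the law of $Z$ is
$$\delta_{Z_0}+\frac\eta\alpha|\chi(T)|\,(\lambda\pi-\delta_{Z_0})+\frac\eta\alpha\,\chi(T)H_l\,\pi .$$
Multiply by $U=(\bar z-\mu)+(\bar z'-\mu)$ and take expectations. We evaluate the three resulting vector measures.

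- The first is $b_0\pi$.
- The function $|\chi|$ is smooth and even, so Lemma 5 gives
$$\mathbb E[\,|\chi(T)|\,U\mid\mathcal F]=(\bar z-\mu)(\alpha+O(\xi))+O(\xi/\sqrt m).$$
The measure $\lambda\pi-\delta_{Z_0}$ is $\mathcal F$-measurable. Hence the second has total variation $O\big(\frac\eta\alpha(\frac\alpha{\sqrt m}+\frac1m)\big)=O(\eta/\sqrt m)$.
- The function $\chi$ is odd, so Lemma 5 gives $\mathbb E[\chi(T_v)U]=\alpha'\bar\Sigma v/\sqrt m+O(1/m)$. After averaging over $l$, the third is $-b_0\pi$, up to total variation $O(\eta/(\alpha m))=O(\eta/\sqrt m)$.

The terms $\pm b_0\pi$ cancel. As a signal of $M=2m$ records, $Z$ therefore has an excess $b$ with
$$M\,\mathbb E|b(Z)|=O(\eta\sqrt m)=O(1/t).$$

**Step 3.** Apply Proposition 1 to $Z$, with $m=\lfloor\delta n/4\rfloor$ and $k_0=M$. Step 1 gives $\kappa\ge c\sqrt n$. For $|S|\ge\delta n$,
$$\Pr(Y_S\ne Z_0)=O\Big(\eta+\frac1{t\sqrt n}+e^{-c\sqrt n}\Big)=O\big((n\log n)^{-1/2}\big).$$
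Since $\mathbb E|Z_0-P|^2\le4/m$, part 2 follows.

### C.3 Information leakage

For any bounded randomized estimator $\hat\theta$ based on $k$ records, integration by parts gives
$$k\,\mathbb E\langle\hat p-p_\theta,\Lambda_\theta(\hat\theta-\theta)\rangle=r-\mathbb E[\nabla\log w\cdot(\hat\theta-\theta)]=r+O\big((\mathbb E|\hat\theta-\theta|^2)^{1/2}\big). \tag{5}$$
Write $H_0$ for the conditional entropy $H(x_i\mid\theta)$. Logarithms of vectors are taken coordinatewise.

**Budgets below $r$.** Fix $S$ of size $k\ge2$. Put
$$N=\mathbb E[p_\theta\mid Y_S],\qquad \hat\theta=\mathbb E[\theta\mid Y_S],\qquad \mathcal R(S)=\mathbb E\,\mathrm{KL}(p_\theta\|N).$$
Entries are bounded away from zero, so $\mathcal R(S)$ is comparable to $\mathbb E|N-p_\theta|^2$. Applying the bi-Lipschitz bound to two independent posterior draws given $Y_S$ shows that $\mathbb E|\hat\theta-\theta|^2\le C\mathcal R(S)$.

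A non-participant has $H(x_i\mid Y_S)=H_0+\mathcal R(S)$. For participants, using $N$ as a predictor gives
$$\frac1k\sum_{i\in S}H(x_i\mid Y_S)\le-\mathbb E\langle\hat p,\log N\rangle=H_0+\mathcal R(S)-\mathbb E\langle\hat p-p_\theta,\log N-\log p_\theta\rangle . \tag{6}$$
Taylor expansions about $\hat\theta$ and $\theta$ give
$$\log N-\log p_\theta=\Lambda_\theta(\hat\theta-\theta)+O(W),\qquad W=|\hat\theta-\theta|^2+\mathbb E\big[|\hat\theta-\theta|^2\,\big|\,Y_S\big].$$
Here $W$ is bounded and $\mathbb EW\le C\mathcal R(S)$. By Hoeffding's inequality, $|\hat p-p_\theta|\le C\sqrt{(\log k)/k}$ except with probability $O(k^{-2})$. Thus
$$k\,\mathbb E[\,|\hat p-p_\theta|\,W]\le C\big(\mathcal R(S)\sqrt{k\log k}+1/k\big).$$

Let $\mathcal R_k$ be the average of $\mathcal R(S)$ over sets of size $k$. Insert (5) and (6) into the budget constraint, and average using concavity of the square root. This gives
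$$B\ge k(\mathcal R_{k-1}-\mathcal R_k)+r-C\big(\sqrt{\mathcal R_k}+\mathcal R_k\sqrt{k\log k}+1/k\big). \tag{7}$$

Suppose $\mathcal R_n\le c_0(n\log n)^{-1/2}$, where $c_0$ is small and $n$ is large. If $k>n/2$ and $\mathcal R_k\le\mathcal R_n$, the last term in (7) has size at most $(r-B)/2$. Hence
$$\mathcal R_{k-1}\le\mathcal R_k-\frac{r-B}{2n}.$$
Downward induction from $k=n$ gives $\mathcal R_{\lfloor n/2\rfloor}\le\mathcal R_n-(r-B)/4<0$, a contradiction. The error is therefore $\Omega((n\log n)^{-1/2})$.

**Budgets above $r$.** Let $Z_k=p_{\theta'}$, where $\theta'$ is a posterior draw given all $k$ participants. For a participant, $(x_i,\theta')$ has the law of $(x_i,\theta)$, so $H(x_i\mid Z_k)=H_0$. For a non-participant, the conditional entropy is at most $H_0+\mathbb E\,\mathrm{KL}(p_\theta\|p_{\theta'})$.

We have $\mathbb E\langle\hat p,\log p_{\theta'}-\log p_\theta\rangle=0$. By (5), Lemma 4 and a Taylor expansion,
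$$\mathbb E\,\mathrm{KL}(p_\theta\|p_{\theta'})=\mathbb E\langle\hat p-p_\theta,\log p_{\theta'}-\log p_\theta\rangle=\frac rk+O(k^{-3/2}).$$
So $\limsup_k k(L_k^{\rm in}-L_{k-1}^{\rm out})\le r$. Lemma 1 gives a mechanism with budget $B$ and error at most $4/n$ for large $n$. This completes the proof of Theorem 3. ∎

### C.4 The corollaries

**Proof of Corollary 3.** Write a record as $(j,x)$. The $j'$-th coordinate of the score is proportional to $\mathbf 1\{j=j'\}(x-\theta_{j'})$. So $f$ lies in the span of $1$ and the scores exactly when
$$f(j,0)+\theta_j\,\big(f(j,1)-f(j,0)\big)$$
does not depend on $j$. For $I=1$ this always holds. For $I\ge2$, it holds on an open set of $\theta$ only if $f$ is constant. Apply Theorem 3. ∎

**Proof of Corollary 4.** Priors with a $C^2$ density compactly supported in the interior of $\Delta$ are weakly dense. They satisfy Assumption 1 with $r=|\mathcal X|-1$ and are flat along every attribute. The first claim follows from part 1 of Theorem 3 and the weak continuity of $\sigma^2$.

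For the converse, let $Z_k$ be the sample mean $\bar f$. Then
$$L_k^{\rm in}=V+\frac{\sigma^2}k,\qquad L_{k-1}^{\rm out}\ge V-\frac{\sigma^2}{k-1}.$$
Hence $k(L_k^{\rm in}-L_{k-1}^{\rm out})\le\sigma_0^2\big(2+\frac1{k-1}\big)$ for every prior with $\sigma^2\le\sigma_0^2$. The construction in Lemma 1 can therefore be made independent of the prior. ∎
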